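\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ne}{\mathcal{N}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\BA}{\mathrm{BA}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\rw}{\mathrm{rw}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\Lang}{\textnormal{\textsc{Agg}[\textsc{Wmean},\,\textsc{RW}]}}
\DeclareMathOperator{\Mean}{Mean}

\title{A Sampling Proof that Graph Neural Networks\\ are Almost Surely Asymptotically Constant}
\author{Claude}
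\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adam-Day, Benedikt, Ceylan and Finkelshtein showed that graph neural networks built from weighted means converge to a constant on large random graphs. We give a short, self-contained proof of their theorem for dense and sparse Erd\H{o}s-R\'enyi graphs, the Barab\'asi-Albert model and the stochastic block model. We replace each mean by the average of a few random samples. The network then sees the graph structure only through the collisions of a fixed family of random walks, and these can be analysed by elementary moment calculations. The proof needs no aggregate elimination, no exponential tail bounds and no imported local limit theorem. We also show that the original statement fails for certain degenerate block models, and determine exactly the block models for which it holds.
\end{abstract}

\section{Introduction}

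Many graph neural networks (GNNs) aggregate information by averaging, either over the neighbours of a node or over the whole graph. Examples include mean-aggregation networks, graph attention networks and graph transformers. Adam-Day, Benedikt, Ceylan and Finkelshtein \cite{source} expressed these architectures in a single term language. Their main theorem \cite[Theorem 5.1]{source} says that every closed term converges to a constant on a range of random graph models, which limits the classifiers that these networks can express across all graph sizes.

Their proof constructs a limiting function for every subterm, by one long induction for denser graphs and another for sparser graphs. The second also relies on local limit theorems from the literature. This raises a question: \emph{can the theorem be proved without finding the limits of the subterms?}

It can, because a bounded number of samples suffices to estimate a mean. If we estimate every mean in a term in this way, we approximate its value on \emph{every} graph by visiting a bounded number of nodes. The estimate uses only the features of these nodes and the record of which visits landed on the same node. Since features are independent, it remains only to understand these collisions. In the denser models they disappear, except at isolated nodes. In the sparser models their probabilities are given by counts of small subgraphs.

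\textbf{Scope of the result.} We treat the full language of the original theorem, with random walk encodings and any number of variables, and all of its graph models. One correction is unavoidable. As printed, the block model clause admits the star graph, on which the conclusion is false. We prove that clause for every block model for which it is true.

\textbf{Contributions.}
\begin{itemize}
\item We reduce the theorem, for all models at once, to two conditions on collisions that mention neither terms nor features (Section~\ref{sec:sampling}).
\item We settle all the denser cases with one identity for random walks. Only the degrees of the graph matter (Section~\ref{sec:dense}).
\item We settle the sparser cases by counting subgraphs with prescribed degrees. For the Barab\'asi-Albert model this takes a single recurrence (Section~\ref{sec:sparse}).
\end{itemize}
Appendices~\ref{app:criterion}--\ref{app:sbm} contain the complete proofs, which use only textbook probability.

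\section{Related work}

\textbf{Convergence laws with aggregation.} The theorem of \cite{source} followed a zero-one law for GNNs \cite{zeroone}. Its proof eliminates aggregates asymptotically, a strategy also developed by Koponen and Weitk\"amper \cite{kw}. Adam-Day, Benedikt and Larrauri \cite{abl} use this strategy for a language with suprema, on Erd\H{o}s-R\'enyi graphs with $p$ constant or $p=K/n$. Benedikt and Zhukovskii \cite{bz} treat richer languages on graphs without features, for $p$ constant or $p=n^{-\beta}$ with $\beta$ irrational. We know of no later proof that covers all the models of \cite{source}.

\textbf{Sampling in GNNs.} Neighbour sampling is familiar from GraphSAGE \cite{sage}. Sato, Yamada and Kashima \cite{sato} proved that it approximates several architectures in constant time, and Lemma~\ref{lem:sampling} carries their idea over to the term language. Sampling is related to limits and to generalization across sizes in \cite{ars,lc}. Our samples are tree-indexed random walks \cite{bp}. Comparing two independent samples to show that a limit is deterministic is a standard device in graph limit theory \cite{lovasz}. What we add is the use of collisions to obtain the convergence law.

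\textbf{Local limits.} For its sparser cases, \cite{source} cites the local convergence of Erd\H{o}s-R\'enyi graphs \cite{hofstad} and of preferential attachment graphs \cite{garavaglia}. The latter is usually proved with P\'olya urns \cite{bbcs,ghhr}. Lemma~\ref{lem:counts} is a form of these known results, and we can prove it briefly because we do not need to identify the limit. Its Erd\H{o}s-R\'enyi part is the classical second moment method. Its Barab\'asi-Albert part extends the classical recurrence for degree counts \cite{hofstad} to subgraphs. Malyshkin and Zhukovskii \cite{mz} use a related induction, with stochastic approximation, to count trees in a bounded-degree attachment model.

\section{Preliminaries}

\subsection{Featured random graphs and convergence}

\textbf{Random graphs.} Graphs are finite, simple and undirected, and $G_n$ is a random graph with $n$ nodes. Each node $v$ has a neighbourhood $\Ne(v)$ and a feature $H(v)\in\R^d$. The features are drawn from a fixed distribution $\nu$ of bounded support, independently of each other and of the graph. We write $(n)_k=n(n-1)\cdots(n-k+1)$.

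\textbf{Erd\H{o}s-R\'enyi and block models.} In $\ER(n,p)$ the edges appear independently with probability $p=p(n)$. A \emph{stochastic block model} has communities of sizes $n_1(n),\dots,n_\ell(n)$ summing to $n$, and a fixed symmetric matrix $P\in[0,1]^{\ell\times\ell}$. Nodes in communities $i$ and $j$ are joined independently with probability $P_{ij}$. Let $s(v)$ be the number of \emph{potential neighbours} of $v$, meaning the nodes joined to $v$ with positive probability.

\begin{definition}
A block model is \emph{non-degenerate} if the proportion of nodes with $s(v)=0$ converges and, for each $L$, the proportion with $1\le s(v)\le L$ tends to $0$.
\end{definition}

If each $n_i/n$ converges, as assumed in \cite{source}, then the model is non-degenerate for every $P$ as soon as all $n_i\to\infty$. Indeed, $s(v)=0$ for the nodes whose row of $P$ vanishes, and $s(v)\ge\min_i n_i-1$ for all others.

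\textbf{The Barab\'asi-Albert model.} The graph $\BA(n,m)$ grows from the complete graph on $m$ nodes. Each new node is joined to $m$ distinct earlier nodes, so $G_{m+1}$ is complete. From then on the $m$ targets are drawn in turn. Each draw picks a node not yet drawn, with probability proportional to its degree. (See also Remark~\ref{rem:variant}.)

\textbf{Almost sure convergence.} A sequence of random vectors $X_n$ \emph{converges a.a.s.\ to a constant} $z$ if $\Pr(\|X_n-z\|\ge\epsilon)\to0$ for all $\epsilon>0$. We then call it \emph{asymptotically constant}. For bounded sequences this is equivalent to $\E\|X_n-z\|\to0$.

\begin{lemma}\label{lem:approx}
Suppose that for each $\epsilon>0$ there is a bounded, asymptotically constant sequence $Y_n$ with $\sup_n\E\|X_n-Y_n\|\le\epsilon$. Then $X_n$ is asymptotically constant.
\end{lemma}

\begin{proof}
The limits $z_\epsilon$ satisfy $\|z_\epsilon-z_{\epsilon'}\|\le\epsilon+\epsilon'$, so they converge to some $z$ as $\epsilon\to0$. Then $\limsup_n\E\|X_n-z\|\le2\epsilon$ for every $\epsilon$.
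\end{proof}

\subsection{The term language}

\begin{definition}[Term language \cite{source}]
A term $\tau(\bar x)$ of \Lang{} has a value $\val{\tau(\bar u)}\in\R^d$ at each tuple $\bar u$ of nodes of a featured graph. Terms are built as follows.
\begin{itemize}
\item The basic terms are constants, $H(x)$ and $\rw(x)$. The $i$th coordinate of $\val{\rw(u)}$ is the probability that a simple random walk from $u$ is at $u$ after $i$ steps, or $0$ if $u$ is isolated.
\item If $f$ is Lipschitz on bounded sets and $\tau_1,\dots,\tau_k$ are terms, then so is $f(\tau_1,\dots,\tau_k)$.
\item If $h\colon\R^d\to(0,\infty)^d$ is Lipschitz on bounded sets and $\tau(\bar x,y),\eta(\bar x,y)$ are terms, then so is the \emph{local weighted mean} $\sum_{y\in\Ne(x_i)}\tau\star h(\eta)$. Its value at $\bar u$ is
\[
\frac{\sum_{v\in\Ne(u_i)}\val{\tau(\bar u,v)}\,h(\val{\eta(\bar u,v)})}{\sum_{v\in\Ne(u_i)}h(\val{\eta(\bar u,v)})},
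\]
computed coordinatewise, or $0$ if $u_i$ is isolated. In the \emph{global weighted mean}, $v$ ranges over all nodes instead.
\end{itemize}
A term is \emph{closed} if it has no free variables.
\end{definition}

When $h\equiv1$ we write $\Mean_{y\in\Ne(x_i)}\tau$ and $\Mean_y\tau$. In \cite{source} the functions $f$ are globally Lipschitz, so every term there is a term here.

\section{Term evaluation via sampling}\label{sec:sampling}

A \emph{step} from a node moves to a uniformly random neighbour, or stays put if the node is isolated.

\begin{definition}[Samples and collisions]
Let $F$ be a finite rooted forest, whose vertices we call \emph{positions}. A \emph{sample} of $F$ in a graph is a random map $\sigma$ from positions to nodes. Each root goes to a uniformly random node. Each other position $t$, with parent $t^-$, goes to the result of a step from $\sigma(t^-)$. Every choice uses fresh randomness. The \emph{collision partition} $\Pi_F$ puts $t$ and $t'$ in the same block when $\sigma(t)=\sigma(t')$.
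\end{definition}

The next lemma is the only place where we argue by induction on terms.

\begin{lemma}[Sampling]\label{lem:sampling}
For every closed term $\tau$ and $\epsilon>0$ there are a forest $F$ and a bounded measurable function $g$ such that, on every graph with features in the support of $\nu$,
\[
\E_\sigma\bigl\|g(\Pi_F,H\circ\sigma)-\val{\tau}\bigr\|\le\epsilon .
\]
\end{lemma}

\begin{theorem}[Collision criterion]\label{thm:criterion}
Suppose that samples in $G_n$ satisfy the following.
\begin{itemize}
\item[\textup{(C1)}] For every rooted tree $T$ and partition $\pi$ of $T$, the sequence $\Pr(\Pi_T=\pi\mid G_n)$ is asymptotically constant.
\item[\textup{(C2)}] For positions $t,t'$ in different trees of a forest, $\Pr(\sigma(t)=\sigma(t'))\to0$.
\end{itemize}
Then every closed term is asymptotically constant. Its limit depends on the model only through $\nu$ and the limits in \textup{(C1)}.
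\end{theorem}

Both results are proved in Appendix~\ref{app:criterion}. To check the two conditions we need one fact about random walks. Put $w(v)=\max(1,\deg v)$.

\begin{lemma}[Stationarity]\label{lem:stat}
In any fixed graph with $n$ nodes, for any node $v$ and any position $t$ with root $r$,
\[
\textup{(a)}\quad\E\,\frac{w(\sigma(r))}{w(\sigma(t))}=1,
\qquad\qquad
\textup{(b)}\quad\Pr(\sigma(t)=v)\le\frac{w(v)}{n}.
\]
\end{lemma}

\begin{proof}
Let $Q$ be the transition matrix of a step. Then $\sum_u w(u)Q(u,v)=w(v)$, because each neighbour of $v$ contributes $1$, as does $v$ itself if it is isolated. So if $t$ has depth $j$,
\[
\E\bigl[w(\sigma(r))\,\one\{\sigma(t)=v\}\bigr]=\frac1n\sum_u w(u)Q^j(u,v)=\frac{w(v)}n .
\]
For (a), divide by $w(v)$ and sum over $v$. For (b), use $w\ge1$.
\end{proof}

\section{Convergence theorems}

Here is the theorem of \cite{source}, with the block model clause corrected.

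\begin{theorem}\label{thm:main}
Let $G_n$ have i.i.d.\ bounded features and be drawn from one of the following.
\begin{enumerate}
\item $\ER(n,p)$ with $np\to\infty$. This includes $p\to\tilde p>0$, $p=Kn^{-\beta}$ and $p=K\log(n)/n$, for all $K>0$ and $0<\beta<1$.
\item $\ER(n,K/n)$ with $K>0$.
\item $\BA(n,m)$ with $m\ge1$.
\item A non-degenerate stochastic block model.
\end{enumerate}
Then each closed term of \Lang{} converges a.a.s.\ to a constant.
\end{theorem}

The translation of architectures into terms in \cite[Section 4]{source} now gives the consequence for GNNs drawn there.

\begin{corollary}
On these models, the class probabilities computed by a MeanGNN, a GAT or a GPS+RW network are asymptotically constant.
\end{corollary}

To prove Theorem~\ref{thm:main} we verify (C1) and (C2). Cases 1 and 4 use part (a) of Lemma~\ref{lem:stat}, and cases 2 and 3 use part (b).

\subsection{Overview of the argument for the denser cases}\label{sec:dense}

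By Lemma~\ref{lem:stat}(a), a walk rarely reaches a node whose degree is much smaller than that of its starting node. So if most starting nodes have large degree, each step has many choices and rarely lands on a node seen before. Appendix~\ref{app:dense} turns this into the following statement.

\begin{theorem}[Collisions in denser graphs]\label{thm:dense}
Suppose that the proportion of isolated nodes of $G_n$ converges a.a.s.\ to a constant $\iota$. Suppose also that for each $L$ the expected proportion of nodes with $1\le\deg v\le L$ tends to $0$. Then \textup{(C1)} and \textup{(C2)} hold, with limits that depend only on $\iota$.
\end{theorem}

Case 1 follows with $\iota=0$, since $\Pr(\Bin(n-1,p)\le L)\to0$ by Chebyshev's inequality. Case 4 follows from a similar binomial estimate, given in Appendix~\ref{app:sbm}.

Some restriction on block models is necessary. Take $n_1=n-1$, $n_2=1$ and $P=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Both ratios $n_i/n$ converge, so this model meets the hypotheses printed in \cite{source}. But the graph is a star, and $\Mean_x\Mean_{y\in\Ne(x)}H(y)$ is within $O(1/n)$ of the random feature of its centre. Appendix~\ref{app:sbm} shows that our restriction is the weakest possible.

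\begin{theorem}\label{thm:sharp}
In every degenerate block model with features uniform on $\{-1,1\}$, some closed term is not asymptotically constant.
\end{theorem}

\subsection{Overview of the argument for the sparser cases}\label{sec:sparse}

In sparse graphs collisions persist, for instance because walks backtrack. The probability of a given sample is determined by the degrees of the nodes it visits. We therefore count subgraphs with prescribed degrees.

\begin{definition}
A \emph{pattern} is a finite graph $S$ with a label $\delta(i)\in\{0,1,2,\dots\}$ on each vertex $i$. A \emph{copy} of $S$ in $G$ is an injection $\varphi\colon V(S)\to V(G)$ that preserves adjacency and non-adjacency and has $\deg_G\varphi(i)=\delta(i)$ for all $i$. The number of copies is $X_S(G)$.
\end{definition}

\begin{theorem}[Collisions in sparser graphs]\label{thm:sparse}
Conditions \textup{(C1)} and \textup{(C2)} hold if
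\begin{itemize}
\item[\textup{(S1)}] $\E\sum_v(\deg v)^\gamma=O(n)$ for some $\gamma>1$, and
\item[\textup{(S2)}] $X_S(G_n)/n$ is asymptotically constant for every connected pattern $S$.
\end{itemize}
\end{theorem}

\begin{lemma}[Pattern counts]\label{lem:counts}
Both $\ER(n,K/n)$ and $\BA(n,m)$ satisfy \textup{(S1)} and \textup{(S2)}.
\end{lemma}

These two results, proved in Appendix~\ref{app:sparse}, give cases 2 and 3. In the Barab\'asi-Albert model, each new copy of a pattern arises from a pattern with a smaller sum of labels, so the counts can be handled by induction on this sum.

\section{Discussion and limitations}

The proof separates the language, the features and the graph, and handles each once. It also gives somewhat more than the original theorem. Theorem~\ref{thm:dense} needs no independence between edges, so it applies to any deterministic sequence of graphs whose minimum degree tends to infinity. A given term has the same limit on all such sequences and on all the models in case 1. This agrees with the experiments of \cite{source}, where dense and logarithmic Erd\H{o}s-R\'enyi graphs produced the same outputs.

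We have addressed only the main theorem of \cite{source}. We do not reprove its aggregate elimination results for open terms, or the extension to graph convolutional networks in its appendix. We obtain no rate of convergence in $n$. Finally, a few samples cannot estimate a supremum, so the method does not reach the languages of \cite{abl,bz}.

\appendix

\section{Proof of the collision criterion}\label{app:criterion}

\begin{proof}[Proof of Lemma~\ref{lem:sampling}]
By induction, each term is bounded uniformly over all graphs and tuples. So in each weighted mean the coordinates of $h(\eta)$ are at least some $c>0$, and the weighted mean of $\rho$ equals
\[
\frac{\Mean\,\rho\,h(\eta)}{\max(c,\Mean\,h(\eta))}.
\]
This also holds at isolated nodes, where both are $0$. Products and the map $(a,b)\mapsto a/\max(c,b)$ are Lipschitz on bounded sets. We may therefore assume that all means are unweighted.

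Fix $M\ge1$. For each subterm $\rho$ we define a random estimate $\hat\rho(\bar u)$, using fresh randomness in each recursive call.
\begin{itemize}
\item Constants and features are evaluated exactly.
\item For $\rw(u)$, run $M$ walks $u,v_1,\dots,v_d$. Coordinate $i$ of the estimate is the fraction of them with $v_i=u\ne v_1$.
\item For $f(\rho_1,\dots,\rho_k)$, return $f(\hat\rho_1,\dots,\hat\rho_k)$.
\item For $\Mean_y\rho$, draw $M$ uniform nodes $v_1,\dots,v_M$ and return $\frac1M\sum_j\hat\rho(\bar u,v_j)$.
\item For $\Mean_{y\in\Ne(x_i)}\rho$, let $v_1,\dots,v_M$ be the results of $M$ separate steps from $u_i$, and return $\frac1M\sum_j\one\{v_j\ne u_i\}\,\hat\rho(\bar u,v_j)$.
\end{itemize}
We claim that there is $C_\rho$, independent of $M$, of the featured graph and of $\bar u$, with
\[
\|\hat\rho(\bar u)\|\le C_\rho
\qquad\text{and}\qquad
\E\bigl\|\hat\rho(\bar u)-\val{\rho(\bar u)}\bigr\|\le C_\rho/\sqrt M .
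\]
The first bound is immediate by induction. For the second, recall that an average of $M$ bounded i.i.d.\ variables has standard deviation $O(1/\sqrt M)$. This handles $\rw$. For $f$, use its Lipschitz constant on a bounded set containing the true and estimated arguments. For a mean, condition on the $v_j$ and replace each $\hat\rho(\bar u,v_j)$ by $\val{\rho(\bar u,v_j)}$, at an expected cost of at most $C_\rho/\sqrt M$. What remains is an average of $M$ bounded i.i.d.\ variables whose expectation is the true value. This proves the claim.

For the closed term $\tau$, choose $M$ with $C_\tau/\sqrt M\le\epsilon$. The nodes drawn while computing $\hat\tau$ form a sample of a forest $F$ that depends only on $\tau$ and $M$. Each uniform draw is a root, and each step is a child of the draw from which it starts. The computation only tests these nodes for equality and reads their features. Hence $\hat\tau=g(\Pi_F,H\circ\sigma)$ for a fixed bounded measurable $g$.
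\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Call $(\Pi_F,H\circ\sigma)$ the \emph{view} of a forest $F$. Let $T_1,\dots,T_k$ be the trees of $F$, let $\pi_i$ be a partition of $T_i$, and let $q_i$ be the corresponding limit in (C1). Given $G_n$, the trees are sampled independently. So (C2) and (C1) give
\[
\Pr(\Pi_F=\pi_1\cup\dots\cup\pi_k)=\E\prod_i\Pr(\Pi_{T_i}=\pi_i\mid G_n)+o(1)\longrightarrow\prod_i q_i ,
\]
and all other partitions of $F$ have probability $o(1)$. The features are independent of $(G_n,\sigma)$. So, given $\Pi_F$, the law of $H\circ\sigma$ does not depend on $n$: each block receives an independent draw from $\nu$. It follows that the view of $F$ converges in total variation. In the limit no block meets two trees, and the views of the trees are independent, each with a law that depends only on that tree.

Now take $F$ and $g$ from Lemma~\ref{lem:sampling}, and work with one coordinate of $\tau$ and $g$. Sample two disjoint copies of $F$, and let $\xi,\xi'$ be the values of $g$ on their views. By the previous paragraph applied to $F\sqcup F$, the pair $(\xi,\xi')$ converges in total variation to an i.i.d.\ pair, say with mean $z$. Put $Y_n=\E[\xi\mid G_n,H]$. Since $\xi$ and $\xi'$ are i.i.d.\ given $(G_n,H)$,
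\[
\E Y_n=\E\xi\to z,\qquad \E Y_n^2=\E[\xi\xi']\to z^2 .
\]
Thus $Y_n$ converges a.a.s.\ to $z$. Also $|Y_n-\val\tau|\le\epsilon$ by Lemma~\ref{lem:sampling}, so Lemma~\ref{lem:approx} applies. Each $z$ depends on the model only through $\nu$ and the limits in (C1), and hence so does the limit of $\val\tau$.
\end{proof}

\section{Proof for the denser cases}\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Reveal a sample of $F$ one position at a time, with roots first and parents before children. Call a position \emph{bad} if it lands on a node already visited, unless it is a non-root whose root landed on an isolated node. A root is bad with probability at most $|F|/n$.

Let $t$ be a non-root with root $r$. Given $G_n$ and the earlier positions, $t$ lands on a visited node with probability at most $|F|/w(\sigma(t^-))$. Also $\one\{\deg\sigma(r)>L\}\le w(\sigma(r))/L$. So by Lemma~\ref{lem:stat}(a),
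\[
\Pr(t\text{ is bad})\le\Pr\bigl(1\le\deg\sigma(r)\le L\bigr)+\frac{|F|}{L}\,\E\,\frac{w(\sigma(r))}{w(\sigma(t^-))}=o(1)+\frac{|F|}{L}.
\]
As $L$ is arbitrary, with probability $1-o(1)$ no position is bad.

In that event the trees with isolated roots collapse onto distinct isolated nodes, and the rest of $F$ is mapped injectively into the non-isolated nodes. This gives (C2). It also shows that $\Pr(\Pi_T=\pi\mid G_n)$ differs by $o(1)$ in $L^1$ from
\[
I_n\,\one\{\pi\text{ has one block}\}+(1-I_n)\,\one\{\pi\text{ consists of singletons}\},
\]
where $I_n$ is the proportion of isolated nodes. Since $I_n$ converges a.a.s.\ to $\iota$, (C1) follows.
\end{proof}

\section{Proof for sparse Erd\H{o}s-R\'enyi and Barab\'asi-Albert graphs}\label{app:sparse}

\subsection{From patterns to collisions}

Implied constants may depend on the patterns and on the parameters of the model. We use two facts that hold in every graph with $n$ nodes.
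\begin{itemize}
\item[(P1)] If $S$ is connected, each node lies in $O(1)$ copies of $S$. In particular $X_S=O(n)$.
\item[(P2)] If $S$ has components $S_1,\dots,S_c$, then $X_S=X_{S_1}\cdots X_{S_c}+O(n^{c-1})$. The empty pattern has $c=0$ and one copy.
\end{itemize}
For (P1), grow the copy from the given node along edges. Each new node is a neighbour of a node of bounded degree, so there are boundedly many choices. For (P2), copies of the components form a copy of $S$ unless two of them overlap or are adjacent. By (P1) and the bound on degrees, each copy overlaps or is adjacent to only $O(1)$ others.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
By Lemma~\ref{lem:stat}(b) and (S1), for every position $t$ and every $D\ge1$,
\begin{equation}\label{eq:tight}
\Pr(\deg\sigma(t)>D)\le\frac1n\,\E\sum_{v:\,\deg v>D}\deg v=O(D^{1-\gamma}),
\end{equation}
uniformly in $n$. If $t$ and $t'$ lie in different trees, their images are independent given $G_n$. So Lemma~\ref{lem:stat}(b) gives $\Pr(\sigma(t')=\sigma(t))\le D/n+O(D^{1-\gamma})$. Letting $n\to\infty$ and then $D\to\infty$ proves (C2).

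For (C1), consider a sample of $T$ with $\Pi_T=\pi$. It makes the blocks of $\pi$ into a connected pattern $S$: two blocks are adjacent if their images are, and each block is labelled with the degree of its image. Fix a pattern $S$ that arises in this way in some graph. In any graph, the samples that yield $\pi$ and $S$ correspond bijectively to the copies of $S$. Each of them has probability $\frac1n\prod_t 1/w(\sigma(t^-))$, where $t$ ranges over the non-roots, and this product is determined by $\pi$ and $S$. Only finitely many such $S$ have all labels at most $D$. Therefore
\[
\Pr\bigl(\Pi_T=\pi\text{ and }\deg\sigma(t)\le D\text{ for all }t\bigm| G_n\bigr)
\]
is a fixed finite linear combination of the quantities $X_S(G_n)/n$, and is asymptotically constant by (S2). By \eqref{eq:tight} it is within $O(|T|D^{1-\gamma})$ of $\Pr(\Pi_T=\pi\mid G_n)$ in $L^1$. Now apply Lemma~\ref{lem:approx}.
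\end{proof}

\subsection{Counting patterns in the two models}

\begin{proof}[Proof of Lemma~\ref{lem:counts} for $\ER(n,K/n)$]
Since $\E(\deg v)^2\le K+K^2$, (S1) holds with $\gamma=2$. Write $p=K/n$. For any pattern $S$ with $k$ vertices and $e$ edges, independence of the edges gives
\[
\E X_S=(n)_k\,p^e(1-p)^{\binom k2-e}\prod_{i\in V(S)}\Pr\bigl(\Bin(n-k,p)=\delta(i)-\deg_S i\bigr)=(\lambda_S+o(1))\,n^{k-e},
\]
where $\lambda_S=K^e\prod_i\Pr(\mathrm{Poisson}(K)=\delta(i)-\deg_S i)$. Let $S$ be connected. If it has a cycle, then $k\le e$ and $\E X_S/n\to0$. If it is a tree, then $\E X_S/n\to\lambda_S$, and by (P2)
\[
\E X_S^2/n^2=\E X_{S\sqcup S}/n^2+O(1/n)\to\lambda_{S\sqcup S}=\lambda_S^2 .
\]
In both cases (S2) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:counts} for $\BA(n,m)$]
Let $n\ge m+1$. Write $\Delta_n$ for the maximum degree of $G_n$ and $N_n$ for the set of targets of node $n+1$. The degrees of $G_n$ sum to $2mn-m(m+1)$. A draw picks an available node $v$ with probability $(\deg v)/W$, where $W$ is this sum less the degrees of at most $m-1$ nodes. Since $1\le\Delta_n\le n-1$,
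\begin{equation}\label{eq:W}
W\ge(m+1)(n-m)\ge n\qquad\text{and}\qquad W=2mn-O(\Delta_n).
\end{equation}

\textbf{The degree moment.} By \eqref{eq:W} and a union bound,
\begin{equation}\label{eq:one}
\Pr(v\in N_n\mid G_n)\le\frac{m}{m+1}\cdot\frac{\deg v}{n-m}.
\end{equation}
Put $\gamma=1+\frac1{2m}$ and $\alpha=\frac{\gamma m}{m+1}<1$, and let $Z_n=\sum_v(\deg v)^\gamma$ in $G_n$. Using $(k+1)^\gamma-k^\gamma\le\gamma(k^{\gamma-1}+1)$, we get
\[
\E[Z_{n+1}-Z_n\mid G_n]\le m^\gamma+\alpha\,\frac{Z_n+2mn}{n-m}\le\frac{\alpha Z_n}{n-m}+C
\]
for a constant $C$. By induction, $\E Z_n\le(n-m)\max\bigl(Z_{m+1},\frac{C}{1-\alpha}\bigr)$. This is (S1). It also gives $\E\Delta_n\le(\E Z_n)^{1/\gamma}=o(n)$.

\textbf{Attaching to a copy.} Let $U$ be the image of a copy of a fixed pattern in $G_n$, and let $B\subseteq U$. Then
\begin{equation}\label{eq:hit}
\Pr(N_n\cap U=B\mid G_n)=\frac1{n^{|B|}}\Bigl((m)_{|B|}\prod_{v\in B}\frac{\deg v}{2m}+O(\Delta_n/n)\Bigr).
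\end{equation}
Indeed, there are $(m)_{|B|}$ ways to assign the nodes of $B$ to distinct draws. Fix one, require the other draws to avoid $U$, and multiply the successive conditional probabilities. By \eqref{eq:W}, the draw assigned to $v$ contributes $\frac{\deg v}{2mn}(1+O(\Delta_n/n))$. Every other draw contributes $1-O(1/n)$, as $U$ has bounded total degree.

\textbf{The recurrence.} We prove (S2) by strong induction on the \emph{weight} $\sum_i\delta(i)$ of the connected pattern $S$. Write $X_n=X_S(G_n)$, and let $a$ be half the weight. Any copy gained or lost in passing to $G_{n+1}$ contains the new node or one of its targets. So $|X_{n+1}-X_n|=O(1)$ by (P1).

A copy is lost exactly when $N_n$ meets its image. Summing \eqref{eq:hit} over nonempty $B$, the expected number lost, given $G_n$, is $aX_n/n+O(\Delta_n/n)$.

To count the copies gained, form the following finite list of pairs $(R,A)$, omitting any with a negative label.
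\begin{itemize}
\item For each nonempty $A\subseteq V(S)$, let $R$ be $S$ with the labels on $A$ lowered by one. This accounts for new copies that avoid the new node.
\item For each vertex $i$ with $\delta(i)=m$, let $A$ be its set of neighbours in $S$, and let $R$ be $S-i$ with the labels on $A$ lowered by one. This accounts for new copies that send $i$ to the new node.
\end{itemize}
By restriction to $G_n$, the new copies of $S$ correspond bijectively to the choices of an entry $(R,A)$ and a copy $\varphi$ of $R$ in $G_n$ whose image meets $N_n$ exactly in $\varphi(A)$. By \eqref{eq:hit}, the expected number gained, given $G_n$, is
\[
\sum_{(R,A)}\bigl(c_{R,A}+O(\Delta_n/n)\bigr)\frac{X_R(G_n)}{n^{|A|}}
\]
for constants $c_{R,A}$. Since $S$ is connected, every component of $R$ meets $A$, so $R$ has at most $|A|$ components. Each of them has smaller weight than $S$. By (P1), (P2) and the induction hypothesis, $X_R(G_n)/n^{|A|}$ is bounded and asymptotically constant. As $\E\Delta_n=o(n)$, there is thus a constant $b$ such that
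\[
\E[X_{n+1}-X_n\mid G_n]=b-aX_n/n+\epsilon_n,\qquad\E|\epsilon_n|\to0 .
\]

\textbf{Solving the recurrence.} Put $Y_n=X_n-\frac{b}{1+a}n$. Then $|Y_n|=O(n)$, the increments of $Y_n$ are bounded, and $\E[Y_{n+1}-Y_n\mid G_n]=-aY_n/n+\epsilon_n$. Since $a\ge0$,
\[
\E Y_{n+1}^2-\E Y_n^2\le2\,\E[Y_n\epsilon_n]+O(1)=o(n).
\]
Summing gives $\E Y_n^2=o(n^2)$. Hence $X_n/n$ converges a.a.s.\ to $b/(1+a)$.
\end{proof}

\begin{remark}\label{rem:variant}
The description of $\BA(n,m)$ in \cite{source} does not say how the targets are made distinct. Another convention is to make $m$ independent draws and condition on their being distinct. The proof covers this too, since it uses the attachment rule only through \eqref{eq:one} and \eqref{eq:hit}. Given the other draws, each draw picks an available $v$ with probability $(\deg v)/W$, with $W$ as in \eqref{eq:W}, which gives \eqref{eq:one}. Under either convention, \eqref{eq:W} shows that an ordered tuple of distinct targets has probability $(1+O(\Delta_n/n))\prod_j\frac{\deg v_j}{2mn}$, with the first factor at least $1$. So \eqref{eq:hit} carries over.
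\end{remark}

\section{Proof for the stochastic block model}\label{app:sbm}

Let $\iota_n$ be the proportion of nodes with $s(v)=0$, and $\theta_n(L)$ the proportion with $1\le s(v)\le L$. Let $p_0\in(0,1]$ be a lower bound for the positive entries of $P$.

\begin{proof}[Proof of case 4 of Theorem~\ref{thm:main} and of Theorem~\ref{thm:sharp}]
Suppose first that $\theta_n(L)\to0$ for all $L$. If $s(v)>L'$, then $\deg v$ stochastically dominates $\Bin(L',p_0)$. So the expected proportion of nodes with $s(v)\ge1$ and $\deg v\le L$ is at most
\[
\theta_n(L')+\Pr\bigl(\Bin(L',p_0)\le L\bigr).
\]
Letting $n\to\infty$ and then $L'\to\infty$ shows that this proportion tends to $0$. Hence the expected proportion of nodes with $1\le\deg v\le L$ tends to $0$, and the proportion of isolated nodes is $\iota_n+o(1)$ in $L^1$. If $\iota_n$ converges, then Theorems~\ref{thm:dense} and~\ref{thm:criterion} apply, which proves case 4. If it does not, then the term $\Mean_x\Mean_{y\in\Ne(x)}1$, whose value is the proportion of non-isolated nodes, is not asymptotically constant.

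It remains to treat the degenerate models with $\theta_n(L)\not\to0$ for some $L$. Then there is $c>0$ such that, for infinitely many $n$, some community has at least $cn$ nodes, all with $1\le s(v)\le L$. For large $n$ its diagonal entry in $P$ must be $0$, so its nodes share a potential neighbour $v_0$. The term $\tau=\Mean_x\Mean_{y\in\Ne(x)}H(y)$ has value
\[
\val\tau=\sum_v a_vH(v),\qquad\text{where}\quad a_v=\frac1n\sum_{u\in\Ne(v)}\frac1{\deg u},
\]
and $\E a_{v_0}\ge cp_0/L$. With features uniform on $\{-1,1\}$, we have $|\val\tau|\le1$ and $\E\val\tau=0$. Convergence to a constant would therefore force $\E\val\tau^2\to0$. But $\E\val\tau^2=\sum_v\E a_v^2\ge(cp_0/L)^2$ for infinitely many $n$.
\end{proof}

\end{document}
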